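# Lossless Private Federated Learning: Which Models, and How Many Sites?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $M$ sites hold $n$ records each and may publish only differentially private (DP) messages. We ask when the messages are asymptotically as informative as the pooled raw data, in Le Cam's sense, so that every analysis of the pooled data can be reproduced from them. We give necessary and sufficient conditions for every model of finite metric dimension and every growth rate of $M$, for both one-shot and interactive protocols. No smoothness is assumed. The conditions are the same for every fixed $\epsilon$, and for pure DP and $(\epsilon,1/n)$-DP. For a compact model, one message per site is lossless for every number of sites exactly when a subsequential form of differentiability in quadratic mean holds. This includes regular parametric models and overfitted Gaussian mixtures. Other models support only a limited number of sites. For noisy halfspaces in dimension $d$ with exponent $\kappa\in(0,1/2)$, a trusted curator loses nothing, interactive protocols are lossless exactly when $M=o(n^{2\kappa})$, and one-shot protocols exactly when $M=o(n^{2\kappa/d})$.

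## 1 INTRODUCTION

Federated learning lets institutions analyze their data together without moving the records, and differential privacy (Dwork et al., 2006) limits what their messages disclose about any one person. In scientific work, the benchmark for such an analysis is the one that would have been run on the pooled records. Matching its rate of convergence is not enough, since a constant loss of efficiency amounts to discarding a constant fraction of the participants.

Heo et al. (2026) pursue this benchmark for general statistical models, with a single message from each site. Their sites release noisy copies of the local maximum likelihood estimate (MLE), whose spread conveys the local Fisher information. They obtain the pooled asymptotic variance for a fixed number of sites with asymptotically normal MLEs. To calibrate the noise they also assume bounded data and a bounded Lipschitz Hessian.

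This leaves open how far the benchmark can be reached at all. The number of sites matters here. A site can locate the truth only to Hellinger accuracy $n^{-1/2}$, but its message must help to distinguish laws at distance $(nM)^{-1/2}$, wherever in that region they lie. We determine exactly when this is possible. We call a protocol *lossless* if its messages can be turned into $nM$ records whose joint law approaches that of the real records in total variation. Estimators, tests, confidence sets and posteriors are then all reproduced.

**The first contribution** is a characterization of lossless one-shot protocols (Theorem 1). The normalized scores between nearby laws must lie close to a linear space whose maximal leverage is $o(n)$. Attaining this threshold requires a pure DP mechanism that releases up to $o(n)$ linear statistics with negligible error in every direction.

**The second contribution** is the corresponding characterization for arbitrary interactive protocols (Theorem 2). The joint condition on the scores is replaced by a Lindeberg condition on each score separately.

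**The third contribution** is to make these conditions explicit. When the number of sites is unrestricted, they become classical regularity conditions (Theorem 3). For noisy halfspaces they give sharp thresholds that separate three ways of handling the data (Theorem 4).

| Protocol | Lossless for all $M$ exactly when | Halfspaces, $0<\kappa<1/2$ |
|---|---|---|
| Trusted curator | Lindeberg's condition holds | all $M$ |
| Interactive | squared scores are uniformly integrable | $M=o(n^{2\kappa})$ |
| One-shot | the model has compact tangents | $M=o(n^{2\kappa/d})$ |

### 1.1 Related Works

For one data holder, Smith (2008, 2011) constructed efficient private estimators under regularity conditions. The closest work on our notion of losslessness is Awan and Cai (2020). Under third-derivative conditions on the model and on the law of an efficient estimator, they show that resampling given that estimator approximates the law of the sample. Zare Moayedi et al. (2026) determine the sample complexity of private Gaussian multi-sampling up to logarithmic factors.

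With many sites, averaging local estimates is limited by bias (Zhang et al., 2013). For smooth M-estimation, Auddy et al. (2026) obtain near-optimal private rates in one round when $M\lesssim n$ and in two rounds when $M\ll n^2$. Their methods, unlike ours, are computationally efficient and do not need a correctly specified model. Hanada et al. (2026) treat one-shot private inference in linear mixed models, and Steinberger (2023) studies efficiency with one record per site. To our knowledge, no earlier work characterizes the models and numbers of sites for which private federation is lossless.

Several ingredients are borrowed. The passage from pairs of laws to a whole experiment follows ideas of Le Cam (1974, 1986). Our first step combines the $\rho$-estimator (Baraud and Birgé, 2018) with the exponential mechanism (McSherry and Talwar, 2007). The interactive protocol uses tests on nets (Birgé, 1983) and truncated scores, as in Canonne et al. (2019). The leverage condition resembles that of Huber (1973). Its necessity is related to the factorization lower bounds for linear queries of Edmonds et al. (2020).

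## 2 METHOD

### 2.1 Protocols and Secant Scores

Let $\mathcal P$ be a fixed dominated family of laws on $\mathcal X$. All spaces are standard Borel. The $N=nM$ records are independent with unknown law $P\in\mathcal P$, and limits are taken as $n\to\infty$.

In a **one-shot** protocol, every site independently applies a mechanism $Q_n$ to its records. A site receives no input, not even $M$. In an **interactive** protocol, which may depend on $M$, finitely many messages are published in turn. Each comes from one site, selected using the earlier messages, and is a randomized function of those messages and that site's records. In both cases $Z$ denotes the transcript and $G_P$ its law.

**Definition 1 (Losslessness).** The *deficiency* of a protocol is
$$\inf_K\ \sup_{P\in\mathcal P}\ \mathrm{TV}(KG_P,P^N),$$
where $K$ ranges over Markov kernels. Given $M_n\in\{1,2,\dots,\infty\}$, a family of protocols is *lossless up to $M_n$ sites* if its deficiency tends to zero uniformly over finite $M\le M_n$.

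Write $h(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance, $B(P,r)$ for its closed balls in $\mathcal P$, and $\|\cdot\|_P$ for the norm of $L^2(P)$. An *$r$-net* is a maximal $r$-separated subset of $\mathcal P$. For $P\ne P'$ define
$$\mu=\frac{P+P'}2,\qquad u=\frac{p'-p}{p'+p},\qquad s=\frac{u}{\|u\|_\mu},$$
with $0/0=0$. We call $s$ the *secant score* of the pair. It has mean zero and variance one under $\mu$, and it exists without any differentiability.

**Definition 2 (Leverage).** Let $V$ be a finite-dimensional space of bounded functions containing the constants. Set
$$\mathrm{Lev}_{P_0}(V)=\sup_{0\ne v\in V}\|v\|_\infty^2/\|v\|_{P_0}^2 .$$
When finite, this equals $\sup_x\sum_l e_l(x)^2$ for any orthonormal basis $(e_l)$ of $V$.

### 2.2 Releasing and Assembling the Messages

For each $P_0$ we fix in advance a space $V(P_0)$ of small leverage that approximates the secant scores near $P_0$.

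**Algorithm 1: One-shot release and reconstruction**

*At each site:*

1. Select a center $\widehat P_0$ from an $n^{-1/2}$-net by Lemma 1, with budget $\epsilon/2$.
2. Publish $\widehat P_0$ and the sums of the functions in $V(\widehat P_0)$, privatized by Proposition 1 with budget $\epsilon/2$.

*At the analyst:*

3. Maximize the likelihood of $Z$ over a $\xi N^{-1/2}$-net, where $\xi\to0$ slowly.
4. Draw $N$ records from the conditional law of the data given $Z$ under the maximizer.

## 3 THEORETICAL PROPERTIES

### 3.1 Differential Privacy of the Release

**Definition 3.** A mechanism is *$(\epsilon,\delta)$-DP* if $\Pr(Z\in E\mid x)\le e^\epsilon\Pr(Z\in E\mid x')+\delta$ for every event $E$ and all datasets $x,x'$ that differ by replacing one record. It is *$\epsilon$-DP* if $\delta=0$. A protocol is private if its entire transcript is.

**Assumption 1 (Finite metric dimension).** For some $D$, every ball in $(\mathcal P,h)$ is covered by $2^D$ balls of half its radius.

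Under this assumption an $r$-net has at most $C(1+R/r)^D$ points in a ball of radius $R$. The next two results, proved in Appendix A, make Algorithm 1 $\epsilon$-DP by composition.

**Lemma 1 (Localization).** *Under Assumption 1, for each $\epsilon>0$ there is an $\epsilon$-DP estimator $\widehat P_0$ with values in an $n^{-1/2}$-net such that*
$$\Pr\nolimits_P\{\sqrt n\,h(\widehat P_0,P)>r\}\le Ce^{-cr^2}$$
*for all $P,n,r$. The constants depend only on $D$ and $\epsilon$.*

**Proposition 1 (Linear release).** *For all $\epsilon,\xi>0$ there is $a>0$ with the following property. Whenever $\mathrm{Lev}_{P_0}(V)\le a^2n$, some $\epsilon$-DP mechanism outputs a linear functional $\widehat S$ on $V$ such that*
$$\mathbb E_{P_0}\Big(\widehat S(v)-n^{-1/2}\sum_{i=1}^nv(X_i)\Big)^2\le\xi\|v\|_{P_0}^2\qquad\text{for all }v\in V.$$

For $k$ orthonormal $\pm1$-valued features this permits $k=o(n)$. Coordinatewise Laplace noise would require $k=o(\sqrt n)$.

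### 3.2 Asymptotic Properties

For $\eta\in(0,1)$, let $\mathcal A_n(P_0,\eta)$ be the set of pairs $P\ne P'$ with
$$P,P'\in B\Big(P_0,\frac1{\eta\sqrt n}\Big),\qquad h(P,P')\ge\frac{\eta}{\sqrt{nM_n}}.$$
The ball is the region that one site can locate. The lower bound is the resolution of the pooled data. Define
$$\Lambda_n(\eta)=\sup_{P_0\in\mathcal P}\ \inf\Big\{\mathrm{Lev}_{P_0}(V):\ \min_{v\in V}\|s-v\|_\mu\le\eta\ \text{ for every pair in }\mathcal A_n(P_0,\eta)\Big\}.$$

**Theorem 1 (One-shot protocols).** *Under Assumption 1, the following are equivalent for any sequence $M_n$.*

*(i) For some $\epsilon<\infty$ and $\delta_n=O(n^{-1/2})$, there are $(\epsilon,\delta_n)$-DP one-shot protocols that are lossless up to $M_n$ sites.*

*(ii) For every $\epsilon>0$, there are $\epsilon$-DP one-shot protocols that are lossless up to $M_n$ sites.*

*(iii) $\Lambda_n(\eta)=o(n)$ for every $\eta\in(0,1)$.*

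*The implication (i)$\Rightarrow$(iii) holds without Assumption 1.*

Sequences below may be indexed by any infinite set of values of $n$. A sequence of distinct pairs is *admissible* if $\eta(nM_n)^{-1/2}\le h(P,P')\le\eta^{-1}n^{-1/2}$ for some fixed $\eta>0$. For $k=k_n\to\infty$, it is *$k$-Lindeberg* if
$$\int s^2\,\mathbf 1\{|s|>\tau\sqrt k\}\,d\mu\to0\qquad\text{for every }\tau>0.$$

**Theorem 2 (Interactive protocols).** *Under Assumption 1, statements (i) and (ii) with "interactive" in place of "one-shot" are each equivalent to the following: every admissible sequence is $n$-Lindeberg.*

**Remark 1.** A trusted curator is a single site. With $M_n=1$, the condition of Theorem 2 says that $\int s^2\mathbf 1\{|u|>\tau\}d\mu\to0$ uniformly as $h(P,P')\to0$, for every $\tau>0$. This is the classical Lindeberg condition for Gaussian limits of log-likelihood ratios. Federation requires more, because scores at the pooled resolution must be negligible above the single-site level $\sqrt n$.

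**Remark 2.** The sites may belong to a fixed number of strata, each with its own model, sample size and number of sites. If the strata are treated separately, their deficiencies add. The positive results therefore allow a common parameter with a different Fisher information and finite-dimensional nuisance parameter in each stratum.

**Definition 4 (Compact tangents).** A Hellinger-compact model has *compact tangents* if, whenever $P_k\ne P_k'$ both converge to $P_0$, the functions
$$(\sqrt{p_k'}-\sqrt{p_k})/h(P_k,P_k')$$
have a subsequence converging in $L^2$ to a function that vanishes on $\{p_0=0\}$.

This is continuous differentiability in quadratic mean, required only along subsequences and without a parametrization.

**Theorem 3 (Any number of sites).** *Let $M_n=\infty$.*

*(a) A Hellinger-compact model admits lossless private one-shot protocols, in the sense of either (i) or (ii), if and only if it has compact tangents. Assumption 1 is not needed.*

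*(b) Under Assumption 1, lossless private interactive protocols exist if and only if*
$$\lim_{K\to\infty}\ \sup_{P\ne P'}\int s^2\mathbf 1\{|s|>K\}\,d\mu=0.$$

The theorems are proved in Appendix B.

## 4 EXAMPLES

### 4.1 Regular Models

Let $\theta\mapsto\sqrt{p_\theta}$ be continuously differentiable in $L^2$ on a neighborhood of a compact set $\Theta\subset\mathbb R^d$. Suppose it is injective on $\Theta$, with nonsingular Fisher information. Normalized differences then converge along subsequences to normalized directional derivatives. These vanish where $p_\theta=0$, because densities are nonnegative. By Theorem 3, one pure DP message per site is lossless however fast $M$ grows. No second derivative, bounded score or bias condition is needed.

### 4.2 Gaussian Mixtures

Let $\mathcal P$ consist of mixtures of at most $k$ unit-variance Gaussians with means in $[-1,1]$. The Fisher information degenerates when components merge. Gassiat and van Handel (2014) study the resulting local geometry.

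Let $\varphi$ be the standard normal density. By Newton's interpolation formula, $p'-p=\sum_{j=1}^{2k}b_j\varphi_j$, where $\varphi_j(y)$ is the divided difference of $x\mapsto\varphi(y-x)$ at nodes $x_1,\dots,x_j\in[-1,1]$. Each $\varphi_j$ is continuous in the nodes, even when they merge, and is bounded by $C\varphi(y)e^{2|y|}$.

Along a subsequence, the nodes and $b/\|b\|$ converge, so $(p'-p)/\|b\|$ converges pointwise. The limit is nonzero, since divided differences of different orders are linearly independent and Gaussian convolution is injective. Every density in the model is at least $c\varphi(y)e^{-|y|}$, so dominated convergence gives compact tangents. These mixtures therefore also support any number of sites.

### 4.3 Noisy Halfspaces

Let $X=(X_1,X')$ be uniform on $[-1,1]^d$, and let $Y\in\{\pm1\}$ satisfy
$$\mathbb E_\theta[Y\mid X]=f(X_1-\beta_\theta(X')),\qquad f(z)=\tfrac14\,\mathrm{sign}(z)|z|^\kappa .$$
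Here $\beta_\theta(x')=\theta_1+\sum_{j\ge2}\theta_jx_j$ and $\|\theta\|_\infty\le1/(2d)$. For $0<\kappa<1/2$ this is a cusp singularity in the sense of Ibragimov and Has'minskii (1981).

**Theorem 4.** *For $0<\kappa<1/2$, private protocols that are lossless up to $M_n$ sites exist*

- *with interaction if and only if $M_n=o(n^{2\kappa})$;*
- *in one shot if and only if $M_n=o(n^{2\kappa/d})$.*

*For finite $M_n$, the one-shot impossibility holds at $M=M_n$ even if the sites know $M$ and use different mechanisms. For $\kappa=0$, even a trusted curator cannot be private and lossless. For $1/2<\kappa\le1$, one shot suffices for any number of sites.*

## 5 CONCLUSION

Whether private messages can replace pooled data is decided by the secant scores of the model. Interactive protocols need control of the tails of each score. One-shot protocols need a single space of small leverage that serves all nearby scores. For compact models and unrestricted $M$, a form of differentiability in quadratic mean is thus necessary as well as sufficient.

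The results are asymptotic and assume a correctly specified model. They make no claim of computational efficiency. Nuisance parameters that vary freely over a growing number of sites are not covered.

## References

Auddy, A., Peng, X., and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65.

Canonne, C., Kamath, G., McMillan, A., Smith, A., and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

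Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the AMS*, 366.

Hanada, K., Shimokawa, T., and Maruo, K. (2026). Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410.

Heo, J., Feng, X., Kang, J., Kim, T., and Chang, C. (2026). Private and efficient federated statistical learning. *AISTATS*, PMLR 300.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics*, 1.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Le Cam, L. (1974). On the information contained in additional observations. *Annals of Statistics*, 2.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

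McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Smith, A. (2008). Efficient, differentially private point estimators. arXiv:0809.4794.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

Steinberger, L. (2023). Efficiency in local differential privacy. arXiv:2301.10600.

Zare Moayedi, R., Yassaee, M. H., and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*, 14.

---

# Supplementary Materials

Constants $c,C>0$ may change from line to line. A limit that holds along every sequence of choices holds uniformly over those choices, and we use this freely.

## A The Mechanisms

### A.1 Localization

*Proof of Lemma 1.* For points $P_1,P_2$ of the net, put
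$$\zeta=\frac{\sqrt{p_2}-\sqrt{p_1}}{\sqrt{p_2}+\sqrt{p_1}},\qquad H(P_1,P_2)=\sum_i\zeta(X_i),\qquad \Upsilon(P_1)=\max_{P_2}H(P_1,P_2).$$
The function $\Upsilon$ has sensitivity at most 2. Selecting a point with probability proportional to $e^{-\epsilon\Upsilon/4}$ is therefore $\epsilon$-DP.

Let $h_j=h(P,P_j)$ and $m=(\sqrt{p_1}+\sqrt{p_2})/2$. Since $\int\zeta m^2=0$ and $\|\sqrt p-m\|_2\le(h_1+h_2)/2$,
$$\mathbb E\zeta=\int\zeta(\sqrt p-m)^2+\tfrac12(h_1^2-h_2^2)\le\tfrac54h_1^2-\tfrac18h_2^2,$$
$$\mathbb E\zeta^2\le2\int\zeta^2m^2+2\|\sqrt p-m\|_2^2\le(h_1+h_2)^2.$$
Take $P_1$ nearest to $P$, so that $nh_1^2\le1$. For $z\ge2$, Bernstein's inequality gives
$$\Pr\{H(P_1,P_2)+nh_2^2/16>z\}\le e^{-c(nh_2^2+z)}.$$
By Assumption 1, $\sum_{P_2}e^{-cnh_2^2}\le C$. Hence $\Xi=\max_{P_2}[H(P_1,P_2)+nh_2^2/16]$ has an exponential tail.

By antisymmetry of $H$, we have $\Upsilon(P_2)-\Upsilon(P_1)\ge nh_2^2/16-2\Xi$. On the event $\Xi\le r^2/64$, a point with $nh_2^2>r^2$ is thus selected with probability at most $e^{-\epsilon nh_2^2/128}$. Summing over such points proves the claim. ∎

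### A.2 Linear Release

Records in this subsection have law $P_0$. Fix $L\ge1$ and put $\lambda=4L$. Let $\psi:\mathcal X\to\mathbb R^k$ satisfy
$$\sup_x\|\psi(x)\|\le1/\lambda,\qquad n\,\mathbb E\psi\psi^\top\preceq LI.$$
Set $T=\sum_i(\psi(X_i)-\mathbb E\psi)$. Let $\chi(z,x)$ be $\langle z,\psi(x)\rangle$ clipped to $\pm K\|\psi(x)\|$, and define
$$r(z,x)=\chi(z,x)-\langle z,\psi(x)\rangle,\qquad \Phi(z)=\frac n\lambda\log\mathbb E\,e^{\lambda r(z,X_1)}.$$
The *block mechanism* draws $Z$ from the density
$$q(z\mid X)\propto\exp\Big\{-\tfrac12\|z\|^2+\sum_i\chi(z,X_i)-n\langle z,\mathbb E\psi\rangle-\Phi(z)\Big\}.$$
Without clipping this is $\mathcal N(T,I)$. The penalty $\Phi$ does not depend on the data, and it controls the effect of clipping.

**Lemma 2.** *Replacing $x$ by $x'$ changes $\log q$ by at most $2K(\|\psi(x)\|+\|\psi(x')\|)$. There is $K$, depending only on $L$, for which $\mathbb E\|Z-T\|^2\le6k$.*

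*Proof.* The exponent and the log-normalizer each change by at most $K(\|\psi(x)\|+\|\psi(x')\|)$, which gives the first claim.

The law $q$ is $\mathcal N(T,I)$ tilted by $e^{\mathcal R}$, where $\mathcal R(z,X)=\sum_ir(z,X_i)-\Phi(z)$. Let $Z_0\sim\mathcal N(T,I)$ given $X$. Let $\mathcal D=\mathbb E\,\mathrm{KL}(q\,\|\,\mathcal N(T,I))$, which is finite because $\mathcal R$ grows at most linearly in $z$. Jensen's inequality gives
$$\mathcal D\le\mathbb E\mathcal R(Z,X)-\mathbb E\mathcal R(Z_0,X).\tag{1}$$

*First term.* For each fixed $z$, $\mathbb Ee^{\lambda\mathcal R(z,X)}=1$. The Donsker–Varadhan inequality therefore gives
$$\lambda\,\mathbb E\mathcal R(Z,X)\le\mathbb E\,\mathrm{KL}(q\,\|\,\mathcal N(0,I))=\mathcal D+\mathbb E\big[\langle m-T,T\rangle+\tfrac12\|T\|^2\big],$$
where $m$ is the mean of $q$. We have $\tfrac12\|m-T\|^2\le\mathrm{KL}(q\,\|\,\mathcal N(T,I))$ and $\mathbb E\|T\|^2\le n\mathbb E\|\psi\|^2\le Lk$. So the right side is at most $2\mathcal D+Lk$.

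*Second term.* Let $X_0$ be an independent record. For any unit vector $e$, the sum $\langle T,e\rangle$ has bounded independent terms and variance at most $L$. Hence $Y_e=\langle Z_0,e\rangle$ satisfies $\mathbb Ee^{3|Y_e|}\le C(L)$. Using $\log y\le y-1$ and $e^y-1-y\le y^2e^{|y|}/2$, we get
$$\mathbb E\Phi(Z_0)-n\mathbb Er(Z_0,X_0)\le\frac{\lambda Lk}2\sup_e\mathbb E\big[Y_e^2e^{|Y_e|}\mathbf 1\{|Y_e|>K\}\big].$$

Next, $\mathbb Er(Z_0,X_0)=\mathbb Er(Z_0',X_1)$ for $Z_0'=Z_0-\psi(X_1)+\psi(X_0)$. The function $r(\cdot,X_1)$ is $\|\psi(X_1)\|$-Lipschitz. It vanishes at both $Z_0$ and $Z_0'$ unless the component of $Z_0-\psi(X_1)+\mathbb E\psi$ along $\psi(X_1)$ exceeds $K-1$ in absolute value. That vector is independent of $(X_0,X_1)$. By Chebyshev's inequality,
$$n\,\big|\mathbb Er(Z_0,X_0)-\mathbb Er(Z_0,X_1)\big|\le2Lk\,\frac{L+1}{(K-1)^2}.$$
For large $K=K(L)$, the last two displays give $-\mathbb E\mathcal R(Z_0,X)\le k/4$.

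Now (1) gives $\mathcal D\le\mathcal D/2+k/2$, so $\mathcal D\le k$. A second use of Donsker–Varadhan gives $\frac14\mathbb E\|Z-T\|^2\le\mathcal D+\frac k2\log2$. ∎

*Proof of Proposition 1.* Sums of constants are known. Let $e=(e_1,\dots,e_k)$ be an orthonormal basis of the centered functions in $V$, so that $\|e(x)\|^2\le a^2n$. We must estimate $S=n^{-1/2}\sum_ie(X_i)$.

A mixture of $\epsilon$-DP mechanisms is $\epsilon$-DP. The attainable error matrices $\Sigma=\mathbb E(\widehat S-S)(\widehat S-S)^\top$ therefore form a convex set. By the minimax theorem, it suffices to attain $\mathrm{tr}(W\Sigma)\le36/L$ for each fixed $W\succeq0$ of trace one, where $L\ge1$ exceeds $36/\xi$. Rotate the basis so that $W$ is diagonal with entries $w_1\ge w_2\ge\cdots$.

For $j\ge0$, let block $j$ contain the indices $l\le k$ with $2^j\le l<2^{j+1}$. Write $e^{(j)}$ for that part of $e$, and $\ell_j=\|e^{(j)}\|^2$, so that $\mathbb E\ell_j\le2^j$. *Drop* $x$ from block $j$ if
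$$\ell_j(x)<L^{-1}2^{(j-i)/2}\ell_i(x)\quad\text{for some }i<j.$$
Then
$$\mathbb E[\ell_j\mathbf 1\{\text{dropped}\}]\le L^{-1}\sum_{i<j}2^{(j+i)/2}\le3\cdot2^j/L.$$

Put $\psi_j=\sqrt{L/n}\,e^{(j)}\mathbf 1\{\text{not dropped}\}$. If $j$ is the last block that keeps $x$, then $\ell_i(x)\le L2^{-(j-i)/2}a^2n$ for all $i\le j$. Hence $\sum_j\|\psi_j(x)\|\le7La$ for every $x$.

Choose $a$ so that $7La\le1/\lambda$ and $28KLa\le\epsilon$. Run the block mechanism independently for each $\psi_j$, and divide the outputs by $\sqrt L$. By Lemma 2 the result is $\epsilon$-DP. The mean squared error in block $j$ is at most $2(6+3)2^j/L$. Finally $\sum_j2^jw_{2^j}\le2$, so $\mathrm{tr}(W\Sigma)\le36/L$. ∎

## B Proofs

Write $\rho=1-h^2/2$ for the Hellinger affinity, which is multiplicative over products. We use $\mathrm{TV}\le h\le\sqrt{2\,\mathrm{TV}}$, the convexity of $h^2$, and
$$\|v\|_P\le\|v\|_{P'}+\|v\|_\infty\,h(P,P').\tag{2}$$
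Put $\vartheta(x)=\sqrt{1+x}-\sqrt{1-x}$. Then $h^2(P,P')=\int\vartheta(u)^2d\mu$ and $x^2\le\vartheta(x)^2\le x^2+x^4$. In particular $\|u\|_\mu\le h\le\sqrt2\|u\|_\mu$.

### B.1 From Pairs to the Whole Model

Consider a sequence of pairs and sample sizes $k\to\infty$ with $t=\sqrt k\|u\|_\mu$ bounded. Let $Z$ be any randomized function of the $k$ records, with laws $G_P,G_{P'}$. Define
$$\nu=\frac{P^k+P'^k}2,\qquad U=\frac{d(P'^k-P^k)}{2\,d\nu},\qquad S=k^{-1/2}\sum_is(X_i),$$
and the *loss* $\mathcal L(P,P')=h^2(P^k,P'^k)-h^2(G_P,G_{P'})$.

**Lemma 3.**

*(a) $\mathbb E_\nu\mathrm{Var}_\nu(U\mid Z)\le\mathcal L$.*

*(b) Suppose the sequence is $k$-Lindeberg. Then $P^k$ and $P'^k$ are mutually contiguous. Moreover, $\mathcal L=o(t^2)$ if and only if $g(Z)-S\to0$ in $\nu$-probability for some functions $g$. In that case $\mathbb E\,\mathrm{Var}(S\mid Z)\to0$ under both $P$ and $P'$.*

*(c) If $\int v\,d\mu=0$, then $\mathbb E(S-k^{-1/2}\sum_iv(X_i))^2\le(2+t^2)\|s-v\|_\mu^2$ under both laws.*

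*Proof.* (a) Let $W=\mathbb E_\nu[U\mid Z]$. Then $\mathcal L=\mathbb E_\nu\vartheta(U)^2-\mathbb E_\nu\vartheta(W)^2$. Apply Jensen's inequality to the convex function $\vartheta(x)^2-x^2$.

(b) We have $|\vartheta(x)-\vartheta(y)|^2\le C|x-y|(|x|+|y|)$ and $\|W\|_\nu\le\|U\|_\nu\le\sqrt2\,t$. Together with (a), these show that
$$\mathcal L=o(t^2)\iff\|U-W\|_\nu=o(t).\tag{3}$$

Since $P,P'\le2\mu$, the Lindeberg condition gives $\max_i|u(X_i)|=o_p(t)$. Also $\sum_iu(X_i)^2=O_p(t^2)$. Half the log-likelihood ratio is therefore
$$\sum_i\operatorname{artanh}u(X_i)=t\,(S+o_p(1)),$$
and $U$ is its hyperbolic tangent.

Under $P$ and $P'$, the mean of $S$ is $-t$ and $t$ respectively. Its variance tends to one, because $\int s^2|u|\,d\mu\to0$. By Lindeberg's theorem its centered version converges to $\mathcal N(0,1)$. Thus $S^2$ is uniformly integrable. The log-likelihood ratio is tight under both laws, which gives contiguity.

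The variables $(U/t)^2$ are also uniformly integrable. They are bounded along subsequences where $t$ stays away from zero. If $t\to0$, then $U/t$ converges in law to $\mathcal N(0,1)$, while $\mathbb E_\nu(U/t)^2\le1+\int s^2u^2d\mu\to1$.

A uniformly square-integrable sequence can be approximated by functions of $Z$ in $L^2$ if and only if it can be approximated in probability: clip the sequence and its approximation at a large level. Since $U/t=\tanh(tS)/t+o_p(1)$ and $S$ is tight, $U/t$ can be approximated in probability exactly when $S$ can. With (3), this proves (b).

(c) The variance is at most $2\|s-v\|_\mu^2$. The mean is $\mp\sqrt k\int(s-v)u\,d\mu$, which is at most $t\|s-v\|_\mu$ in absolute value. ∎

**Lemma 4 (Assembling).** *Let $\mathcal N$ be a finite $\xi N^{-1/2}$-net, $\widehat P(Z)$ an estimator, and $R>0$. With losses computed for all $N$ records, the deficiency is at most*
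$$2\xi+\max_{P\in\mathcal N}\Big[\Pr\nolimits_P\{h(\widehat P,P)>RN^{-1/2}\}+\Big(\sum_{P'\in\mathcal N\cap B(P,2RN^{-1/2})}\mathcal L(P,P')\Big)^{1/2}\Big].$$

*Proof.* For $P\in\mathcal N$, let $g_P$ be the density of $Z$ with respect to a common measure. Let $K_P(\cdot\mid z)$ be the conditional law of the data. The joint laws of data and transcript have the same affinity as $P^N$ and $P'^N$. Conditioning on $Z$ therefore gives
$$\mathcal L(P,P')=\int\sqrt{g_Pg_{P'}}\;h^2(K_P,K_{P'}).$$

Let $\widetilde P$ maximize $g_{P'}(Z)$ over $P'\in\mathcal N\cap B(\widehat P,RN^{-1/2})$, choosing arbitrarily if this set is empty. Draw from $K_{\widetilde P}(\cdot\mid Z)$. Under $P\in\mathcal N$, the total variation error is at most $\mathbb E_P\mathrm{TV}(K_P,K_{\widetilde P})$.

On the event $E=\{h(\widehat P,P)\le RN^{-1/2}\}$, we have $g_P\le\sqrt{g_Pg_{\widetilde P}}$ and $h(P,\widetilde P)\le2RN^{-1/2}$. So $\mathbb E_P[\mathbf 1_Eh^2(K_P,K_{\widetilde P})]$ is at most the displayed sum. Apply Cauchy–Schwarz. Passing from a general law to its nearest net point costs at most $2\xi$. ∎

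### B.2 Sufficiency in Theorem 1

Assume (iii). Choose $\eta_n\to0$ so slowly that $\Lambda_n(\eta_n)=o(n)$, and choose corresponding spaces $V(P_0)$ with leverage $o(n)$ uniformly in $P_0$. Run Algorithm 1, using Proposition 1 with error parameter tending to zero.

*Step 1: approximating the scores.* Take an admissible sequence and centers with $h(P_0,P)=O(n^{-1/2})$. For large $n$ there is $v\in V(P_0)$ with $\|s-v\|_\mu\le\eta_n$ and $\int v\,d\mu=0$. By (2), $\|v\|_{P_0}\le2+o(1)\|v\|_{P_0}$. Hence $\|v\|_{P_0}\le3$ and $\|v\|_\infty=o(\sqrt n)$.

On $\{|s|>\tau\sqrt n\}$ we eventually have $|s|\le2|s-v|$. So every admissible sequence is $n$-Lindeberg. This implies
$$h(P_0,P)=O(n^{-1/2})\ \Longrightarrow\ P_0^n\text{ and }P^n\text{ are mutually contiguous.}\tag{4}$$
Indeed, along a subsequence either $\sqrt n\,h\to0$, or the pair is admissible and Lemma 3(b) applies.

*Step 2: one message.* With center $P_0$, Proposition 1 estimates $n^{-1/2}\sum_iv(X_i)$ with error $o_p(1)$ under $P_0$. By (4) and Lemma 3(c), it estimates $S$ with error $o_p(1)$ under $P$ and $P'$.

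The center actually used depends on the data. Imagine running the linear release at every net point and publishing only the selected one. For fixed $r$, only boundedly many net points lie within $rn^{-1/2}$ of $P$. A union bound over them, followed by Lemma 1 and $r\to\infty$, shows that the actual message determines $S$ up to $o_p(1)$. By Lemma 3(b), its loss satisfies
$$\mathcal L_1(P,P')=o\big(nh^2(P,P')\big)\quad\text{for every admissible sequence.}\tag{5}$$

*Step 3: all messages.* Fix $\xi$, and let $\mathcal N$ be a $\xi N^{-1/2}$-net, for any finite $M\le M_n$. Let $\rho_1(P,P')$ be the affinity between the laws of one message. For large $n$,
$$\rho_1(P,P')\le e^{-cnh^2(P,P')}\qquad\text{for all }P,P'\in\mathcal N.$$
When $nh^2$ exceeds a large constant, this follows from Lemma 1: the test $h(\widehat P_0,P)\le h(P,P')/2$ has errors at most $Ce^{-cnh^2}$, and an affinity is at most the sum of the square roots of the errors of any test. Otherwise it follows from (5), since $h^2(P^n,P'^n)\ge cnh^2$.

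The MLE over $\mathcal N$ thus selects $P'$ under $P$ with probability at most $\rho_1^M\le e^{-cNh^2}$. By Assumption 1, the probability in Lemma 4 is uniformly small for large $R$. For fixed $R$, the sum in Lemma 4 has boundedly many terms, and each satisfies
$$\mathcal L=2\big(\rho_1^M-\rho(P^n,P'^n)^M\big)\le M\mathcal L_1=o(Nh^2)=o(1).$$
Let $n\to\infty$, then $R\to\infty$, then $\xi\to0$. This proves (ii), and (ii)$\Rightarrow$(i) is immediate. ∎

### B.3 Sufficiency in Theorem 2

Choose $\eta_n,\tau_n\to0$ so that $\bar s=s\mathbf 1\{|s|\le\tau_n\sqrt n\}$ satisfies $\|s-\bar s\|_\mu\le\tau_n$ whenever
$$\eta_n(nM_n)^{-1/2}\le h(P,P')\le\eta_n^{-1}n^{-1/2}.$$
Choose $R_n\to\infty$ with $R_n\eta_n\to0$ and $R_n^{2D+1}\tau_n\to0$.

To *query* $J$ pairs with budget $\epsilon'$, every site publishes $n^{-1/2}\sum_i\bar s(X_i)$ for each pair, with Laplace noise of scale $2J\tau_n/\epsilon'$. This is $\epsilon'$-DP. It yields $N^{-1/2}\sum\bar s(X_i)$, summed over all records, with noise variance $8(J\tau_n/\epsilon')^2$.

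*Step 1: locating $P$.* Put $r_j=2^jN^{-1/2}$, and let $j_0$ be the least integer with $r_{j_0}\ge R_nn^{-1/2}$. One site publishes $P^{(j_0)}$ by Lemma 1 with budget $\epsilon/3$. Then, for $j=j_0-1,\dots,0$:

- The candidates are the points of a fixed $r_j/32$-net that lie in $B(P^{(j+1)},3r_j)$.
- Query all pairs of candidates at distance at least $r_j/2$, with budget $\epsilon2^{-j/2}/12$.
- In each pair, the winner is the law whose expected answer is nearer to the observed answer.
- Let $P^{(j)}$ be a candidate that wins all its comparisons, or $P^{(j+1)}$ if there is none.

These rounds use a total budget of at most $\epsilon/3$, and each has boundedly many candidates.

Let $P_1$ be the point of the $j$th net nearest to $P$. Let $P_2$ be any of the boundedly many net points with $r_j/2\le h(P_1,P_2)\le6r_j$. For this pair and large $n$,
$$\int\bar s\,d(P_2-P_1)=2\|u\|_\mu\int\bar s\,s\,d\mu\ge h(P_1,P_2).$$
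By (2), $\|\bar s\|_P\le2$. Hence
$$\Big|\int\bar s\,d(P-P_1)\Big|\le(\|\bar s\|_P+\|\bar s\|_{P_1})\,h(P,P_1)\le\tfrac14h(P_1,P_2).$$
So $P_1$ wins unless sampling error and noise together reach $2^j/8$. Their variances are at most $4$ and $C2^j$. The possible opponents $P_2$ form a set that does not depend on the data, and the noise is fresh. Chebyshev's inequality and a union bound give a failure probability of at most $C2^{-j}$.

Suppose $h(P^{(j+1)},P)\le r_{j+1}$ and round $j$ does not fail. Then $P_1$ is a candidate and wins all its comparisons, so $h(P^{(j)},P)\le r_j/2+r_j/32\le r_j$. Round $j$ moves the estimate by at most $3r_j$ in any case. For every fixed $k$ we conclude, uniformly in $P$ and $M$, that
$$\Pr\nolimits_P\{h(P^{(0)},P)>4r_k\}\le C2^{-k}+o(1).\tag{6}$$

*Step 2: releasing the scores.* Fix $\xi$. With budget $\epsilon/3$, query all pairs from a fixed $\xi N^{-1/2}$-net that lie in $B(P^{(0)},R_nN^{-1/2})$. Here $J=O(R_n^{2D})$, so the noise tends to zero.

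Take a sequence of distinct net pairs with $Nh^2$ bounded. It is admissible, hence $n$-Lindeberg, hence $N$-Lindeberg. By (6) it is queried with probability tending to one under both laws. Apply Lemma 3(c) to $\bar s-\int\bar s\,d\mu$, and then Lemma 3(b), to get $\mathcal L\to0$. By Lemma 4 and (6), the limiting deficiency is at most $2\xi$. Let $\xi\to0$ slowly. ∎

### B.4 Necessity in Theorems 1 and 2

This subsection does not use Assumption 1. We first show that a privately recoverable statistic cannot receive large contributions from single records.

**Lemma 5.** *Let $X_1,\dots,X_k$ be independent with law $P$, and let $Z$ be $(\epsilon,\delta)$-DP, with $\epsilon$ fixed and $\delta\to0$. Let $F$ be a symmetric statistic with $\mathbb E\,\mathrm{Var}(F\mid Z)\to0$, and let $k\int f^2dP=O(1)$. Suppose a statistic $F_-$ and an event $E$, both depending only on $X_2,\dots,X_k$, satisfy*
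$$F-F_-=o_p(1),\qquad\Pr(E)\ge c,\qquad|F-F_-|\ge c|f(X_1)|\ \text{ on }E.$$
*Then $k\int f^2\mathbf 1\{|f|>\tau\}\,dP\to0$ for every $\tau>0$.*

*Proof.* Randomly permuting the input preserves privacy and the law of $(F,Z)$, so assume the mechanism is symmetric. Let $T=\{|f|>\tau\}$, so that $kP(T)=O(1)$. After shrinking $E$ and halving $c$, we may assume that on $E$ fewer than $J$ of $X_2,\dots,X_k$ lie in $T$, for a constant $J$.

Put $\widehat F=\mathbb E[F\mid Z]$. Then $\widehat F-F_-=o_p(1)$. This difference depends only on $(Z,X_2,\dots,X_k)$. By privacy it is therefore $o_p(1)$ conditionally on $X_1=x$, uniformly in $x$. Given $X_1=x\in T$, the event $E$ and the bound $|F-\widehat F|\ge c|f(x)|/2$ thus hold together with probability at least $c/2$. If $N_T$ counts the records in $T$, symmetry gives
$$J\,\mathbb E(F-\widehat F)^2\ge\mathbb E\big[(F-\widehat F)^2N_T\mathbf 1\{N_T\le J\}\big]\ge\frac{c^3}8\,k\int_Tf^2dP.\qquad∎$$

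**Proposition 2.** *Consider $(\epsilon,\delta_n)$-DP interactive protocols with $M=M(n)$ sites, $\delta_n\to0$, and deficiency tending to zero. Take pairs with $Nh^2(P,P')$ bounded away from zero and infinity. Then the sequence is $n$-Lindeberg. Moreover, under both $P$ and $P'$,*
$$\frac1M\sum_{m=1}^M\mathbb E\,\mathrm{Var}(S_m\mid Z)\to0,\tag{7}$$
*where $S_m=n^{-1/2}\sum_is(X_{mi})$ is computed at site $m$.*

*Proof.* Vanishing deficiency and data processing give $\mathcal L\to0$. By Lemma 3(a) with $k=N$, we have $\mathbb E\,\mathrm{Var}(U\mid Z)\to0$ under both laws.

Let $U_-$ be the statistic $U$ computed without the first record, and put $u_1=u(X_1)$. Then $U=(U_-+u_1)/(1+U_-u_1)$, so
$$\tfrac12|u_1|(1-U_-^2)\le|U-U_-|\le2|u_1|.$$
The affinity $\rho(P^{N-1},P'^{N-1})=\mathbb E_\nu(1-U_-^2)^{1/2}$ is bounded below. So $E=\{1-U_-^2\ge c\}$ has $\nu$-probability bounded below for small $c$. The same holds under each law, whose density $1\mp U_-$ is at least $c/2$ on $E$. Apply Lemma 5 with $F=U$ and $f=u$ under each law. It shows that the sequence is $N$-Lindeberg.

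Lemma 3(b) now gives $\mathbb E\,\mathrm{Var}(M^{-1/2}\sum_mS_m\mid Z)\to0$. The sites' datasets are conditionally independent given $Z$. This follows by induction over messages, since each message depends on the past and on one site's data. The conditional variances therefore add, which proves (7).

Under $P$, choose a site with $\mathbb E\,\mathrm{Var}(S_m\mid Z)\to0$. Treat the other sites' data as internal randomness, so that $Z$ is a private mechanism on site $m$. Apply Lemma 5 with $F=S_m$, $f=s/\sqrt n$ and $F_-=F-f(X_{m1})$. Doing the same under $P'$ proves that the sequence is $n$-Lindeberg. ∎

For an admissible sequence, take $M=\min\{M_n,\lceil1/(nh^2)\rceil\}$. Then $Nh^2$ is bounded away from zero and infinity. Proposition 2 thus proves necessity in Theorem 2.

For Theorem 1, we extract a single approximating space from a mechanism.

**Lemma 6.** *Let $Q$ be $(\epsilon,\delta)$-DP on $n$ records, with $\delta\sqrt n\le C_0$. For every $P_0$ and $\tau\in(0,1)$ there is a space $V$ with $\mathrm{Lev}_{P_0}(V)\le1+4e^\epsilon\tau n$ and the following property. Suppose that $h(\mu,P_0)\le R/\sqrt n$, $\|f\|_\infty\le\tau$, $n\|f\|_\mu^2\le1$, and*
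$$\Pr\nolimits_{P_0}\Big\{\Big|g(Z)-\sum_if(X_i)\Big|>\tau\Big\}\le\tau$$
*for some $g$. Then $\min_{v\in V}\|\sqrt nf-v\|_\mu\le C(\sqrt\tau+\tau R+\delta)$, where $C$ depends only on $\epsilon$ and $C_0$.*

*Proof.* We may again assume that $Q$ is symmetric.

*The space.* Let $J_x$ be the law of $(X_2,\dots,X_n,Z)$ when $X_1=x$ and the other records have law $P_0$. Put $J=\int J_x\,dP_0(x)$. Privacy gives $J_x(E)\le e^\epsilon J(E)+\delta$ for all $x$ and $E$. Define
$$\phi(x)=\min\{dJ_x^{\rm ac}/dJ,\ e^\epsilon\}\in L^2(J).$$
Then $\|\phi(x)\|^2\le e^\epsilon$, and $J_x-\phi(x)J$ is a positive measure of mass at most $\delta$.

Put $\bar\phi=\phi-\mathbb E_{P_0}\phi$. Its covariance operator has finite trace. Let $\mathcal H$ be the span of the eigenvectors with eigenvalue at least $1/(\tau n)$. Let $V$ be spanned by the constants and the functions $\langle b,\bar\phi\rangle$ with $b\in\mathcal H$. Since $\|\bar\phi\|^2\le4e^\epsilon$, the leverage bound holds. The space does not depend on $f$, $g$ or $\mu$.

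*The approximation.* Let $\mathcal E=g(Z)-\sum_if(X_i)$, and let $[\cdot]$ denote clipping to $\pm3\tau$. The variable $W=\mathcal E+f(X_1)$ is a function of $(X_2,\dots,X_n,Z)$. So $w=[W]$ belongs to $L^2(J)$, with $|w|\le3\tau$.

The difference $[W]-[\mathcal E]$ lies between $0$ and $f(X_1)$, and equals $f(X_1)$ when $|W|\le2\tau$. Also $J_x(|W|>2\tau)\le e^\epsilon\tau+\delta$ for every $x$. With $e(x)=\mathbb E([\mathcal E]\mid X_1=x)$, we obtain
$$\big|f(x)-\langle w,\phi(x)\rangle+e(x)\big|\le(e^\epsilon\tau+\delta)|f(x)|+3\tau\delta.\tag{8}$$

By symmetry and Bessel's inequality, $n\mathrm{Var}_{P_0}(e)\le\mathrm{Var}([\mathcal E])\le9\tau^2$. So (2) gives
$$\sqrt n\,\|e-\mathbb E_{P_0}e\|_\mu\le3\tau+6\tau R.\tag{9}$$
Let $w^\perp$ be the component of $w$ orthogonal to $\mathcal H$. The function $\langle w^\perp,\bar\phi\rangle$ has $L^2(P_0)$ norm at most $3\sqrt{\tau/n}$ and supremum norm at most $6\tau e^{\epsilon/2}$. By (2) again,
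$$\sqrt n\,\|\langle w^\perp,\bar\phi\rangle\|_\mu\le3\sqrt\tau+6e^{\epsilon/2}\tau R.\tag{10}$$
Combining (8)–(10) proves the lemma. ∎

*Proof of (i)$\Rightarrow$(iii).* Every admissible sequence is $n$-Lindeberg by Proposition 2, so (4) holds. In a one-shot protocol, (7) says that a single output of $Q_n$ determines $n^{-1/2}\sum_is(X_i)$ up to $o_p(1)$ under $P$. Also $\max_i|s(X_i)|=o_p(\sqrt n)$ under $P$. By (4), both statements hold under any $P_0$ at distance $O(n^{-1/2})$.

Fix $\eta$. There is then a sequence $\tau_n\to0$ such that, for all $P_0$ and all pairs in $\mathcal A_n(P_0,\eta)$, the function
$$f=n^{-1/2}s\,\mathbf 1\{|s|\le\tau_n\sqrt n\}$$
satisfies $\|s-\sqrt nf\|_\mu\le\tau_n$ and the hypotheses of Lemma 6 with $\tau=\tau_n$ and $R=1/\eta$. Hence $\Lambda_n(\eta)\le1+4e^\epsilon\tau_nn$ for large $n$. ∎

### B.5 Proof of Theorem 3

(a) Let $m$ be the density of $\mu$. The function $s\sqrt m$ is the normalization of $(\sqrt{p'}-\sqrt p)\,\omega$, where
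$$\omega=\frac{\sqrt p+\sqrt{p'}}{\sqrt{2(p+p')}}\in[2^{-1/2},1]$$
and we set $\omega=1$ where $m=0$. If both laws tend to $P_0$, then along a subsequence $\omega\to1$ almost everywhere on $\{p_0>0\}$. By dominated convergence, Definition 4 is unchanged if we use $s_k\sqrt{m_k}$, and the limits are the same.

*Sufficiency.* Assume compact tangents. Since $\mathcal P$ is compact, the set of all normalized differences is relatively compact in $L^2$. Some finite-rank orthogonal projection therefore keeps at least half the norm of each of them. This embeds $\mathcal P$ in a Euclidean space with bounded distortion, so Assumption 1 holds.

Fix $\eta$ and take any sequence of centers. Pass to a subsequence converging to some $P_0$. The limits at $P_0$ have the form $g\sqrt{p_0}$, with $g$ in a relatively compact subset of $L^2(P_0)$. Choose a finite partition into sets of positive $P_0$-probability whose space $V$ of step functions approximates every such $g$ within $\eta/2$. The leverage of $V$ at the centers stays bounded.

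For large $n$, the space $V$ approximates all the required scores within $\eta$. Otherwise a subsequence of exceptions has $s\sqrt m\to g\sqrt{p_0}$. Then $\|s-v\|_\mu\to\|g-v\|_{P_0}\le\eta/2$ for a fixed $v\in V$, a contradiction. Thus $\Lambda_n(\eta)=O(1)$, and Theorem 1 applies.

*Necessity.* Statement (i) gives (iii). Let $P_k\ne P_k'$ tend to $P_0$, and fix $\eta$. Choose one $n$ with $\Lambda_n(\eta)<\infty$. Since $M_n=\infty$, a single space $V$ of finite leverage at $P_0$ contains functions $v_k$ with $\|s_k-v_k\|_{\mu_k}\le\eta$ for all large $k$.

By (2), eventually $\|v_k\|_{P_0}\le3$, so the $v_k$ are uniformly bounded. Hence $s_k\sqrt{m_k}$ is eventually within $2\eta$ of the compact set $\{v\sqrt{p_0}:v\in V,\ \|v\|_{P_0}\le3\}$. As $\eta$ is arbitrary, the sequence is relatively compact and its limits vanish on $\{p_0=0\}$.

(b) The stated condition implies that of Theorem 2. If it fails, there are pairs and levels $K\to\infty$ with $\int s^2\mathbf 1\{|s|>K\}d\mu\ge c$. Since $|s|\le\sqrt2/h$, these pairs have $h\le\sqrt2/K$. With $n=\lfloor K^2\rfloor$ they form an admissible sequence that is not $n$-Lindeberg. ∎

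### B.6 Proof of Theorem 4

For $\kappa>1/2$, the derivative $f'$ is locally square integrable and Section 4.1 applies. Assume $0\le\kappa<1/2$. By monotonicity it suffices to treat finite $M_n$. Put
$$\alpha=1+2\kappa,\qquad\ell=n^{-1/\alpha},\qquad\Delta=(nM_n)^{-1/\alpha}.$$

Let $\lambda$ be the uniform law of $(x,y)$, and write $F_\theta(x)=f(x_1-\beta_\theta(x'))$. The densities $1+yF_\theta$ lie in $[5/8,11/8]$, so all the $L^2$ norms involved are equivalent. By scaling,
$$\int_{\mathbb R}\big(f(z+b)-f(z)\big)^2dz=C|b|^\alpha,\tag{11}$$
and a fixed fraction of the integral comes from between the two singular points. Integrating over $x'$ gives $h^2(P_\theta,P_{\tilde\theta})\asymp w^\alpha$, where $w=\|\theta-\tilde\theta\|$. So Assumption 1 holds, and admissible pairs have $\Delta\lesssim w\lesssim\ell$. Also
$$u=\frac{y(F_{\tilde\theta}-F_\theta)}{2+y(F_\theta+F_{\tilde\theta})}.$$

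*Interactive protocols.* We have $|u|\le Cw^\kappa$, so $|s|\le Cw^{-1/2}$. Let $\mathbf e_1$ be the first coordinate vector. For the pair $(0,\Delta\mathbf e_1)$, we have $|s|\ge c\Delta^{-1/2}$ on $\{0<x_1<\Delta\}$, a set of probability $\Delta/2$. The condition of Theorem 2 is therefore $\Delta^{-1}=o(n)$, that is, $M_n=o(n^{2\kappa})$. This also settles $\kappa=0$.

For $\kappa>0$, we now show that for every sufficiently small fixed $\eta$,
$$\Lambda_n(\eta)\asymp\ell^{d-1}\Delta^{-d}=(nM_n^d)^{1/\alpha}.\tag{12}$$
The right side is $o(n)$ exactly when $M_n=o(n^{2\kappa/d})$.

*Upper bound in (12).* At the center $\theta_0$, use coordinates $(z,x')$ with $z=x_1-\beta_{\theta_0}(x')$. Tile $\{|z|\le1/4\}$ by congruent boxes, with side of order $\xi\Delta$ in $z$ and $\xi\Delta/\ell$ in each other coordinate. Treat the rest of the cube as one cell. Let $V$ consist of the functions of the cell and $y$. Its leverage is $O(\xi^{-d}\ell^{d-1}\Delta^{-d})$.

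If $\|\theta-\theta_0\|=O(\ell)$, a displacement within a box changes the argument of $f$ in $F_\theta$ by $O(\xi\Delta)$. By (11), replacing $F_\theta$ by its box averages costs $O((\xi\Delta)^\alpha)$ in squared $L^2$ norm. The function $u$ is Lipschitz in $(F_\theta,F_{\tilde\theta})$, and $u=O(w)$ outside the tiled region. So the squared distance from $s$ to $V$ is $O(\xi^\alpha+w^{2-\alpha})$. This is below $\eta^2$ for a small fixed $\xi$ and large $n$.

*Lower bound in (12).* Take center $0$ and the pairs $(\theta,\theta+\Delta\mathbf e_1)$ with $\theta\in[0,\ell]^d$. They lie in $\mathcal A_n(P_0,\eta)$ for small $\eta$. Choose $\omega$, the $d$th derivative of a smooth compactly supported function, with
$$\int\omega(z)\big(f(z-1)-f(z)\big)dz>0.$$
This is possible because $f(z-1)-f(z)$ is not a polynomial. Define
$$T_\theta(x,y)=y\,\Delta^{-1/2}\,\omega\big((x_1-\beta_\theta(x'))/\Delta\big).$$
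On the support of $T_\theta$, the denominator of $u$ tends to 2. Scaling then gives $\|T_\theta\|_\lambda\le C$ and $\langle T_\theta,s\rangle_\lambda\ge c$. Every $T_\theta$ is supported in the slab $E=\{|x_1|\le C\ell\}$.

For any $g\in L^2(\lambda)$ we claim that
$$\int_{\mathbb R^d}\langle T_\theta,g\rangle_\lambda^2\,d\theta\le C\Delta^d\|g\|_\lambda^2.\tag{13}$$
Extend $G(x)=g(x,1)-g(x,-1)$ by zero outside the cube, and write $\theta'=(\theta_2,\dots,\theta_d)$. Apply Plancherel's theorem in $\theta_1$, then substitute $\zeta'=-\zeta\theta'$. The left side of (13) becomes a constant times
$$\iint\Delta|\widehat\omega(\Delta\zeta)|^2|\widehat G(\zeta,-\zeta\theta')|^2d\zeta\,d\theta'=\Delta^d\iint\frac{|\widehat\omega(\Delta\zeta)|^2}{|\Delta\zeta|^{d-1}}\,|\widehat G(\zeta,\zeta')|^2d\zeta\,d\zeta'.$$
The fraction is bounded by the choice of $\omega$, which proves (13).

Suppose $V$ approximates all these scores within a small $\eta$, and let $(e_l)$ be an orthonormal basis of $V$ in $L^2(\lambda)$. For each $\theta$, some $v\in V$ has $\|v\|_\lambda\le C$ and $\langle T_\theta,v\rangle_\lambda\ge c/2$. Thus $\sum_l\langle T_\theta,e_l\mathbf 1_E\rangle_\lambda^2$ is bounded below. Integrating over $[0,\ell]^d$ and using (13) gives
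$$c\,\ell^d\le C\Delta^d\int_E\sum_le_l^2\,d\lambda\le C\Delta^d\,\ell\;\mathrm{Lev}_{P_0}(V).$$
This completes (12).

*Sites that know $M$.* Suppose $M=M_n$ sites use private mechanisms $Q_1,\dots,Q_M$ and the deficiency tends to zero. Let $\bar Q$ choose a uniformly random index $m$ and output $m$ together with the output of $Q_m$. This mechanism is private.

The pairs in the lower bound have $Nh^2\asymp1$. By Proposition 2 they are $n$-Lindeberg, and by (7) the output of $\bar Q$ determines their score sums up to $o_p(1)$. Property (4) holds because pairs with $w\asymp\ell$ have $\|s\|_\infty=O(\ell^{-1/2})=o(\sqrt n)$. As in B.4, Lemma 6 applied to $\bar Q$ gives a space of leverage $o(n)$ that approximates all these scores. The lower bound just proved then forces $M_n=o(n^{2\kappa/d})$. ∎
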